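\documentclass[11pt]{article}

\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\def\eps{\varepsilon}
\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\op{o_{\mathrm{p}}}
\def\top{\to_{\mathrm{p}}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\fh{\hat{f}_n}
\def\ph{\hat{\varphi}_n}
\def\Sh{\hat{S}_n}
\def\Mh{\hat{M}_n}
\def\muh{\hat{\mu}_n}
\def\Se{S_n^{\mathrm{emp}}}
\def\Me{M_n^{\mathrm{emp}}}

\begin{document}

\title{A short proof of tail consistency for the log-concave density estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
Ryter and D\"umbgen proved that the maximum likelihood estimator of a log-concave density on the line, its logarithm and the slope of its logarithm remain consistent, in an absolute or relative sense, up to points $b_n$ which approach the end of the support. We give a short proof of all three of their theorems. A single second-moment bound replaces their exponential inequalities, and Fatou's lemma replaces their analysis of truncated moments. The proof also removes the logarithmic factor from their conditions on $b_n$. For unbounded support, it suffices that the expected number of observations beyond $b_n$ tends to infinity, and this is also necessary.

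\paragraph{AMS subject classification:}
62G07, 62G20, 62G32

\paragraph{Key words:}
Consistency, Doob's inequality, log-concavity, mean excess function.

\section{Introduction}
\label{sec:Introduction}

Consider an i.i.d.\ sample $X_1,\ldots,X_n$, $n \ge 2$, from a density $f = e^\varphi$, where $\varphi : \R \to [-\infty,\infty)$ is concave and upper semicontinuous. We write $S(x) := \Pr(X_1 \ge x)$ for the survival function, $(a_o,b_o)$ for the interior of $\{f > 0\}$, and $X_{(1)} < \cdots < X_{(n)}$ for the ordered sample. Among all log-concave densities, the likelihood has a unique maximizer $\fh = e^{\ph}$. It vanishes outside $[X_{(1)},X_{(n)}]$, and on this interval $\ph$ is continuous and piecewise affine \citep{Walther,Pal,DR}.

Theorem~4.1 of \citet{DR} implies that, as $n \to \infty$,
\begin{equation}
\label{eq:local}
	\sup_{x \in K} \, |\ph(x) - \varphi(x)| \ \top \ 0
	\quad\text{for every compact} \ K \subset (a_o,b_o) .
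\end{equation}
See \citet{Samworth} for a survey of the subsequent theory. The behavior of $\ph$ near $a_o$ and $b_o$, which matters for applications to extremes \citep{MR}, was analyzed by \citet{RD}. Their proof, the only one we know of, uses uniform bounds for the empirical measure of intervals, a convex-order comparison with exponential distributions, Chernov bounds for mean excesses, and maximal inequalities for two families of doubly truncated moments.

The present proof needs none of these tools. It rests on two observations about the function $M(x) := \Ex (X_1 - x)^+$. Firstly, integrating the standard deviation of the empirical survival function over the far tail, and using Doob's inequality elsewhere, bounds the relative error of the empirical version of $M$ uniformly on a halfline. Secondly, the fitted version of $M$ is at most the empirical one at every point. Given a lower bound for the slope of $\ph$, Fatou's lemma turns this into an upper bound for $\fh$, regardless of where the knots of $\ph$ lie.

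From \citet{RD} we keep the use of Doob's inequality, the idea of bounding the slope of $\ph$ by comparing mean excesses at the preceding knot (including the function $\nu$ below), and the chord argument for Theorem~\ref{thm:upper}. The only facts about $\fh$ that we quote are its shape, property \eqref{eq:local} and the first-order condition \eqref{eq:first.order}, all of which are in \citet{DR}.

Section~\ref{sec:Results} states the theorems for the right tail; reflection gives their counterparts for the left tail. Section~\ref{sec:Auxiliary} contains three short propositions, and Section~\ref{sec:Proofs} derives the theorems from them.

\section{Main results}
\label{sec:Results}

Throughout, $a \in (a_o,b_o)$ is fixed, $(b_n)_n$ is a deterministic sequence in $(a_o,b_o)$ tending to $b_o$, and $\ph'(x+) := -\infty$ for $x \ge X_{(n)}$. Theorems~\ref{thm:upper}--\ref{thm:infinite} contain the equally numbered theorems of \citet{RD}. The first one excludes overestimation.

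\begin{Theorem}
\label{thm:upper}
We have $\sup_{x \in \R} (\fh(x) - f(x))^+ \top 0$. If $\varphi'(b_o-)$ is finite, then $\ph'(b_n+) \le \varphi'(b_o-) + \op(1)$. Otherwise, $\ph'(b_n+) \top -\infty$.
\end{Theorem}

The other two treat a finite and an infinite right endpoint.

\begin{Theorem}
\label{thm:finite}
Let $b_o < \infty$.

\noindent
{\bf (a)} \ If $f(b_o) = 0$, then $\sup_{x \ge a} |\fh(x) - f(x)| \top 0$ and $\ph'(b_n+) \top \varphi'(b_o-) = -\infty$.

\noindent
{\bf (b)} \ If $f(b_o) > 0$ and $n S(b_n) \to \infty$, then $\sup_{x \in [a,b_n]} |\ph(x) - \varphi(x)| \top 0$.

\noindent
{\bf (c)} \ If $f(b_o) > 0$, $\varphi'(b_o-) > -\infty$ and $n S(b_n)^3 \to \infty$, then $\ph'(b_n+) \top \varphi'(b_o-)$.
\end{Theorem}

\begin{Theorem}
\label{thm:infinite}
Let $b_o = \infty$ and $n S(b_n) \to \infty$.

\noindent
{\bf (a)} \ We have $\Pr(\fh(b_n) > 0) \to 1$ and $\ph'(b_n+) \top \varphi'(\infty-)$.

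\noindent
{\bf (b)} \ If $\varphi'(\infty-) > -\infty$, then
\begin{equation}
\label{eq:values}
	\sup_{x \in [a,b_n]} \bigl( \ph(x) - \varphi(x) \bigr)^+ \ \top \ 0
	\quad\text{and}\quad
	\sup_{x \in [a,b_n]} \frac{|\ph(x) - \varphi(x)|}{1 + |\varphi(x)|} \ \top \ 0 .
\end{equation}

\noindent
{\bf (c)} \ Let $\varphi'(\infty-) = -\infty$, and let $\varphi$ have a Lipschitz-continuous derivative on a halfline $(a_*,\infty) \subset (a_o,\infty)$. Then \eqref{eq:values} holds as well. If $a > a_*$ and $\varphi'(a) < 0$, then also
\begin{equation}
\label{eq:slopes}
	\sup_{x \in [a,b_n]} \Bigl( \frac{\ph'(x+)}{\varphi'(x)} - 1 \Bigr)^+ \ \top \ 0 .
\end{equation}
\end{Theorem}

\citet{RD} assume $n S(b_n)^3/\log n \to \infty$ in Theorem~\ref{thm:finite}~(c) and $n S(b_n)/\log n \to \infty$ in Theorem~\ref{thm:infinite}, and they obtain the first half of \eqref{eq:values} only in case~(c). The condition $n S(b_n) \to \infty$ cannot be relaxed. If it fails, then $\Pr(X_{(n)} < b_n) = (1 - S(b_n))^n$ does not tend to zero, and on this event $\ph(b_n) = -\infty$.

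A brief additional argument makes Theorem~\ref{thm:infinite} two-sided. For logistic or Gaussian samples, say, it shows that $\fh/f \top 1$ uniformly on $[a,b_n]$. The proofs of Theorems~\ref{thm:upper}--\ref{thm:infinite} do not depend on it.

\begin{Theorem}
\label{thm:ratio}
In the settings of Theorem~\ref{thm:infinite}~(b) and (c), $\sup_{x \in [a,b_n]} |\ph(x) - \varphi(x)| \top 0$. Moreover, the positive part in \eqref{eq:slopes} may be replaced with the modulus.
\end{Theorem}

\section{Auxiliary results}
\label{sec:Auxiliary}

We work with
\[
	M(x) \ = \ \int_x^\infty S(t) \, \d t \ = \ \int_0^\infty t f(x+t) \, \d t
\]
and the mean excess function $\mu := M/S$. Replacing $f$ with $\fh$ defines $\Sh$, $\Mh$ and $\muh$. The empirical versions are $\Se(x) := n^{-1} \#\{i : X_i \ge x\}$ and $\Me(x) := \int_x^\infty \Se(t) \, \d t$.

\subsection{The mean excess function}

The following facts are classical, see e.g.\ \citet{BB}. They hold for any log-concave density, in particular for $\fh$.

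\begin{Proposition}
\label{prop:mu}
On $(a_o,b_o)$, the function $S$ is log-concave and $\mu$ is non-increasing. Moreover, $-\varphi'(x+) \le 1/\mu(x)$ whenever $x < b_o$ and $f(x) > 0$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mu}]
As $f$ is log-concave, $S(x)/f(x) = \int_0^\infty f(x+t)/f(x) \, \d t$ is non-increasing in $x$. Hence so is $(\log S)' = -f/S$. The same argument with $(S,M)$ in place of $(f,S)$ shows that $\mu$ is non-increasing. If $s := -\varphi'(x+) > 0$, then $S(z) \le \int_0^\infty f(z) e^{-st} \, \d t = f(z)/s$ for all $z \ge x$, and integration over $z$ gives $M(x) \le S(x)/s$.
\end{proof}

\subsection{An inequality for the empirical distribution}

For $b < b_o$ define
\[
	\eps_n(b) \ := \ \sup_{x \le b} \, \max \Bigl\{
		\Bigl| \frac{\Se(x)}{S(x)} - 1 \Bigr| , \Bigl| \frac{\Me(x)}{M(x)} - 1 \Bigr| \Bigr\} ,
\]
which is non-decreasing in $b$. Apart from \eqref{eq:local}, the next bound is our only probabilistic tool.

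\begin{Proposition}
\label{prop:emp}
For any $b \in (a_o,b_o)$, \ $\Ex \eps_n(b) \le 4/\sqrt{n S(b)}$.
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:emp}]
Let
\[
	A \ := \ \sup_{x \le b} \Bigl| \frac{\Se(x)}{S(x)} - 1 \Bigr| ,
	\qquad
	B \ := \ \frac{1}{M(b)} \int_b^\infty |\Se(t) - S(t)| \, \d t .
\]
For $x \le b$, splitting the integral at $b$ gives $|\Me(x) - M(x)| \le A M(x) + B M(b)$. Thus $\eps_n(b) \le A + B$. The process $(\Se(x)/S(x))_{x \le b}$ is an average of the independent martingales $1_{[X_i \ge x]}/S(x)$, and $\operatorname{Var} \Se(x) \le S(x)/n$. So Doob's $L^2$ inequality yields $\Ex A \le 2/\sqrt{n S(b)}$. By log-concavity, $\sqrt{S(b) S(b+2t)} \le S(b+t)$ for $t \ge 0$, whence
\[
	M(b) \Ex B \ \le \ 2 \int_0^\infty \sqrt{\frac{S(b+2t)}{n}} \, \d t
	\ \le \ \frac{2}{\sqrt{n S(b)}} \int_0^\infty S(b+t) \, \d t
	\ = \ \frac{2 M(b)}{\sqrt{n S(b)}} .
	\qedhere
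\]
\end{proof}

\subsection{Consequences for $\fh$ and $\ph$}

By a knot we mean $X_{(1)}$, $X_{(n)}$ or a point between them at which $\ph$ changes its slope. Theorem~2.2 of \citet{DR} says that
\begin{equation}
\label{eq:first.order}
	\frac{1}{n} \sum_{i=1}^n \Delta(X_i) \ \le \ \int \Delta(t) \fh(t) \, \d t
\end{equation}
for any $\Delta : \R \to \R$ such that $\ph + \lambda \Delta$ is concave for some $\lambda > 0$. One may always take $\Delta(t) = -(t-x)^+$, and if $x$ is a knot, one may also take $\Delta(t) = (t-x)^+$. Therefore,
\begin{equation}
\label{eq:char}
	\Mh \le \Me \ \ \text{on} \ \R ,
	\qquad
	\Mh(y) = \Me(y) \ \ \text{and} \ \ \Sh(y) \le \Se(y) \ \ \text{at every knot} \ y .
\end{equation}
The last inequality holds because $\Me - \Mh$ is minimal at $y$, so that its left derivative $\Sh(y) - \Se(y)$ is at most zero.

\begin{Proposition}
\label{prop:slope}
Let $X_{(1)} \le x < b_o$ and $\eps_n(x) < 1$. Then $x < X_{(n)}$, and the largest knot $y \le x$ satisfies
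\[
	-\ph'(x+) \ \le \ \frac{1}{\muh(y)} \ \le \ \frac{1 + \eps_n(y)}{1 - \eps_n(y)} \, \frac{1}{\mu(y)}
	\ \le \ \frac{1 + \eps_n(x)}{1 - \eps_n(x)} \, \frac{1}{\mu(x)} .
\]
\end{Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Since $\Me(x) > 0$, we have $x < X_{(n)}$. As $\ph'(x+) = \ph'(y+)$, the first inequality is Proposition~\ref{prop:mu} for $\fh$. The second one follows from \eqref{eq:char}, and the third one from monotonicity of $\eps_n$ and $\mu$.
\end{proof}

\section{Proofs of the main results}
\label{sec:Proofs}

We begin with two routine reductions. To prove convergence in probability, it is enough to find within each subsequence a further one along which convergence holds almost surely. By \eqref{eq:local} and a diagonal argument, we may thus fix an outcome and assume that $\ph \to \varphi$ locally uniformly on $(a_o,b_o)$. In the same way, any quantity shown to be $\op(1)$ may be assumed to tend to zero.

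Next, to show that the supremum of an error tends to zero, it suffices to evaluate the error along sequences $(x_n)_n$ which converge in $[a_o,b_o]$. If the limit $x$ lies in $(a_o,b_o)$, then $\ph(x_n)$ and $\varphi(x_n)$ tend to $\varphi(x)$. If $\varphi$ is differentiable at $x$, then also $\ph'(x_n+) \to \varphi'(x)$, because for any small $\delta > 0$ this slope eventually lies between the chord slopes of $\ph$ over $[x+\delta,x+2\delta]$ and $[x-2\delta,x-\delta]$. So only sequences tending to an endpoint need attention.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Outside $(a_o,b_o)$ we have $\fh = 0$. By symmetry, it suffices to show that for points $x_n \in (a_o,b_o)$ with $x_n \to b_o$,
\begin{equation}
\label{eq:upper}
	\limsup_{n \to \infty} \, \ph'(x_n+) \ \le \ \varphi'(b_o-)
	\quad\text{and}\quad
	\limsup_{n \to \infty} \, \ph(x_n) \ \le \ \varphi(b_o-) .
\end{equation}
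For $u < v$ in $(a_o,b_o)$, the chord slope of $\ph$ over $[u,v]$ tends to $q := (\varphi(v) - \varphi(u))/(v-u)$. By concavity, the two upper limits are at most $q$ and $\varphi(v) + q \, (b_o - v)$, respectively. Letting $u,v \uparrow b_o$ gives the first claim. For the second one, if $b_o = \infty$, choose $u,v$ with $q < 0$. If $b_o < \infty$, fix $u$ and let $v \uparrow b_o$, noting that $q \le \varphi'(u+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Concavity and upper semicontinuity give $\varphi(b_o) = \varphi(b_o-)$. In part~(a) this value is $-\infty$, which forces $\varphi'(b_o-) = -\infty$, and both claims follow from \eqref{eq:upper}.

We prove parts~(b) and (c) together. By Proposition~\ref{prop:emp} we may assume that $\eps_n(b_n) \to 0$. In part~(c) we may even assume that $\eps_n(b_n) = o(S(b_n)) = o(b_o - b_n)$. Let $x_n \le b_n$ with $x_n \to b_o$, and put $\sigma_n := \ph'(x_n+)$. In view of \eqref{eq:upper}, we have to show that $\liminf \fh(x_n) \ge f(b_o)$ and, in part~(c), that $\liminf \sigma_n \ge \gamma := \varphi'(b_o-)$.

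Let $y_n$ be the largest knot not exceeding $x_n$. Suppose that $y_n \le u$ along a subsequence, for some $u \in (a_o,b_o)$. Then $\ph$ is affine on $[u,x_n]$. Hence $\varphi$ is affine on $[u,b_o]$, the slopes and intercepts converge, and both claims hold along this subsequence.

So we may assume that $\ell_n := b_o - y_n \to 0$. Then $S(y_n) \sim f(b_o) \ell_n$ and $M(y_n) \sim f(b_o) \ell_n^2/2$. Let $\nu(\theta)$ be the mean of the density proportional to $e^{\theta t}$ on $[0,1]$. We have $\nu(0) = 1/2$, and $\nu'(\theta)$, being the corresponding variance, is positive and continuous. Multiplying a density by a non-increasing function and renormalizing cannot increase its mean. Since $\fh(y_n + \ell_n t) e^{-\sigma_n \ell_n t}$ is non-increasing in $t \in [0,1]$, this fact and Proposition~\ref{prop:slope} give
\begin{equation}
\label{eq:nu}
	\nu(\sigma_n \ell_n) \ \ge \ \frac{\muh(y_n)}{\ell_n}
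	\ \ge \ \frac{\mu(y_n)}{\ell_n} - 2 \eps_n(b_n) \ \to \ \frac{1}{2} .
\end{equation}
Thus $\liminf \sigma_n \ell_n \ge 0$. As $\sigma_n$ is bounded from above by \eqref{eq:upper}, we obtain $\sigma_n \ell_n \to 0$. By concavity, $\fh \le \fh(x_n) e^{|\sigma_n| \ell_n}$ on $[y_n,b_o]$, so \eqref{eq:char} yields
\[
	\fh(x_n) e^{|\sigma_n| \ell_n} \, \ell_n^2/2 \ \ge \ \Mh(y_n) \ = \ \Me(y_n)
	\ \sim \ f(b_o) \, \ell_n^2/2 .
\]
This proves part~(b).

In part~(c), the function $f(y_n + \ell_n t) e^{-\gamma \ell_n t}$ is non-decreasing in $t \in [0,1]$, so $\mu(y_n)/\ell_n \ge \nu(\gamma \ell_n)$. Now \eqref{eq:nu} and $\ell_n \ge b_o - b_n$ imply that
\[
	(\nu'(0) + o(1)) (\gamma - \sigma_n) \ell_n \ = \ \nu(\gamma \ell_n) - \nu(\sigma_n \ell_n)
	\ \le \ 2 \eps_n(b_n) \ = \ o(\ell_n) ,
\]
whence $\liminf \sigma_n \ge \gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Define $c_n$ by $S(c_n) = \sqrt{S(b_n)/n}$. Then $n S(c_n) \to \infty$ and $S(c_n) = o(S(b_n))$. By Proposition~\ref{prop:emp} we may assume that $\eps_n(c_n) \to 0$. For large $n$ we then have $X_{(1)} < b_n < c_n < X_{(n)}$, so $\fh(b_n) > 0$. If $\varphi'(\infty-) = -\infty$, the rest of part~(a) is contained in Theorem~\ref{thm:upper}. From now on we may therefore assume the setting of part~(b) or (c).

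\smallskip\noindent
\emph{The true tail.} \
We use the rescaling familiar from the von Mises conditions of extreme value theory. The function $s(x) := -\varphi'(x+)$ is non-decreasing, and positive for large $x$. For such $x$ and $t \ge 0$, concavity gives
\[
	\exp \Bigl( - t \, \frac{s(x + t/s(x))}{s(x)} \Bigr) \ \le \
	g_x(t) := \frac{f(x + t/s(x))}{f(x)} \ \le \ e^{-t} .
\]
The ratio in the exponent tends to $1$ as $x \to \infty$. Indeed, in case~(b) the function $s$ has a finite positive limit, and in case~(c) the ratio lies in $[1, 1 + L t/s(x)^2]$, where $L$ is the Lipschitz constant of $\varphi'$. So $g_x(t) \to e^{-t}$, and dominated convergence shows that as $x \to \infty$,
\begin{equation}
\label{eq:tail}
	S(x) \sim \frac{f(x)}{s(x)} , \qquad
	M(x) \sim \frac{f(x)}{s(x)^2} , \qquad
	S(x + t/s(x)) \sim e^{-t} S(x) .
\end{equation}

\smallskip\noindent
\emph{The slope.} \
Fix any $\kappa > 1$. By \eqref{eq:tail}, $1/\mu(x) \sim s(x)$. Hence Proposition~\ref{prop:slope} provides a fixed $u \in (a_o,\infty)$ such that for all large $n$,
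\begin{equation}
\label{eq:key}
	\ph'(x+) \ \ge \ \kappa \varphi'(x+) \quad\text{for all} \ x \in [u,c_n] .
\end{equation}
As $\kappa > 1$ is arbitrary, this proves \eqref{eq:slopes} and, together with Theorem~\ref{thm:upper}, part~(a). It also shows that $\ph - \kappa \varphi$ is non-decreasing on $[u,c_n]$. It remains to verify \eqref{eq:values} along points $x_n \le b_n$ with $x_n \to \infty$.

\smallskip\noindent
\emph{The lower bound.} \
By this monotonicity, $\ph(x_n) - \kappa \varphi(x_n) \ge \ph(u) - \kappa \varphi(u) = O(1)$. Since $\varphi(x_n) \to -\infty$,
\begin{equation}
\label{eq:lower}
	\limsup_{n \to \infty} \, \frac{\varphi(x_n) - \ph(x_n)}{1 + |\varphi(x_n)|} \ \le \ \kappa - 1 .
\end{equation}

\smallskip\noindent
\emph{The upper bound.} \
Put $s_n := s(x_n)$ and fix $t \ge 0$. By \eqref{eq:tail} and $S(c_n) = o(S(x_n))$, eventually $x_n + t/s_n \le c_n$. Then the same monotonicity gives
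\[
	\frac{\fh(x_n + t/s_n)}{\fh(x_n)} \ \ge \ g_{x_n}(t)^\kappa \ \to \ e^{-\kappa t} .
\]
Multiplying by $t$ and integrating, we obtain from Fatou's lemma that
\[
	\liminf_{n \to \infty} \, \frac{s_n^2 \Mh(x_n)}{\fh(x_n)}
	\ \ge \ \int_0^\infty t e^{-\kappa t} \, \d t \ = \ \kappa^{-2} .
\]
But $s_n^2 \Mh(x_n) \le s_n^2 \Me(x_n) \sim s_n^2 M(x_n) \sim f(x_n)$ by \eqref{eq:char} and \eqref{eq:tail}. Therefore $\limsup \fh(x_n)/f(x_n) \le \kappa^2$. Letting $\kappa \downarrow 1$ here and in \eqref{eq:lower} proves \eqref{eq:values}.
\end{proof}

The results of \citet{RD} are now proved, and we turn to the supplement.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
We continue the previous proof. Let
\[
	\eta_n \ := \ \sup_{y \in (a_o,b_n]} (n S(y))^{1/4} \eps_n(y) .
\]
Split the range of $y$ into the blocks on which $2^k \le n S(y) < 2^{k+1}$, and apply Proposition~\ref{prop:emp} at the points $b$ with $n S(b) = 2^k$. This bounds $\Ex \eta_n$ by the sum of $4 \cdot 2^{(k+1)/4 - k/2}$ over all integers $k \ge \lfloor \log_2 (n S(b_n)) \rfloor$. So we may assume that $\eta_n \to 0$. Given $\kappa > 1$, choose $u$ such that $s(u) > 0$ and $\inf_{x \ge u} s(x)^2 M(x)/f(x) > 1/\kappa$, which is possible by \eqref{eq:tail}. Below, $n$ is large, and all terms $o(1)$ are uniform in $x \in [u,b_n]$.

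Let $y$ be the largest knot not exceeding $x$, and let $t := (x-y)/\mu(y)$. Since $(\log M)' = -1/\mu$ is non-increasing, $M(x) \le M(y) e^{-t}$. Log-concavity of $S$ gives
\[
	M(y) \ \ge \ \frac{x-y}{4} \, S \Bigl( y + \frac{x-y}{4} \Bigr)
	\ \ge \ \frac{x-y}{4} \, S(y)^{3/4} S(x)^{1/4} .
\]
As $n S(x) \ge 1$, it follows that $t \le 4 (n S(y))^{1/4}$, so $t \eps_n(y) \le 4 \eta_n$. By Proposition~\ref{prop:slope}, the number $r := -\ph'(x+)$ thus satisfies $r (x-y) \le t + o(1)$.

Suppose that $r > s(x)$. By concavity, $\Mh(y) \le \fh(y)/r^2$, and $\Mh(y) = (1 + o(1)) M(y)$ by \eqref{eq:char}. Hence
\[
	\fh(x) \ = \ \fh(y) e^{-r(x-y)} \ \ge \ (1 - o(1)) \, r^2 M(y) e^{-t}
	\ \ge \ (1 - o(1)) \, s(x)^2 M(x) \ \ge \ f(x)/\kappa .
\]
In other words, the Lipschitz function $\ph - \varphi$ on $[u,b_n]$ has a non-negative right derivative wherever it is smaller than $-\log \kappa$. It exceeds $-\log \kappa$ at $u$, so it is at least $-\log \kappa$ on all of $[u,b_n]$. Together with \eqref{eq:local} and \eqref{eq:values}, this proves the first claim.

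Finally, in case~(c) let $x_n \le b_n$ with $x_n \to \infty$. By concavity and the first claim,
\[
	\ph'(x_n+) \ \le \ \ph(x_n) - \ph(x_n - 1) \ \le \ \varphi'(x_n) + L + o(1) .
\]
Since $\varphi'(x_n) \to -\infty$, we get $\liminf \ph'(x_n+)/\varphi'(x_n) \ge 1$. With \eqref{eq:slopes}, this proves the second claim.
\end{proof}

\end{document}
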